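# A Short Proof of Finite-Time Convergence for the Homogeneous Momentum Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the homogeneous momentum flow HomM reaches the minimizer in finite time, for strongly convex and for Polyak–Łojasiewicz objectives. When both mixing parameters are below one, the result follows from the energy identity in one line, with no Lipschitz condition on the gradient. A single cross term then covers the whole parameter range, including the boundary values at which the original argument yields no settling time. The only exception is the undamped corner, where the statement is false. The proof uses no invariance principle, Hessian condition, or matrix inequality.

## 1 INTRODUCTION

Viewing an optimizer as a differential equation makes the tools of stability theory available for its analysis. One of these is finite-time stability (Bhat & Bernstein, 2000), under which trajectories arrive exactly at the equilibrium. Normalized and rescaled gradient flows have this property (Cortés, 2006; Romero & Benosman, 2020). Their analysis is brief: the objective decreases at a rate given by a power of the gradient norm, and gradient dominance turns this rate into a power of the objective gap.

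The paper *HomM: Homogeneous Momentum Optimizer with Finite-Time Convergence*, called the HomM paper below, adds momentum and rescales each coordinate separately. Its main result (Theorems 2 and 3 there) asserts finite-time convergence for mixing parameters $\beta,\gamma\in(0,1]$. The proof replaces all coordinate weights by the smallest one, and then compares the energy with the state from both sides. The resulting decay constant vanishes if $\beta=1$ or $\gamma=1$. For those values, only asymptotic stability is argued, through LaSalle's principle.

The closest subsequent work we know is Zhou et al. (2026), which treats a variant with one weight common to all coordinates. It uses the same two-sided comparison. It handles the two boundary cases by separate matrix computations, assuming a positive definite Hessian.

This paper shows that one elementary argument is enough. Its contributions are: **1)** *A shorter proof.* If the weights are kept inside the sum, the dissipation is directly bounded below by a power of the state. For $\beta,\gamma<1$, the momentum flow is then as easy to analyze as a gradient flow. **2)** *The full statement.* One Lyapunov function works for every $(\beta,\gamma)\ne(1,1)$, for convex and nonconvex objectives alike. At $(1,1)$, no trajectory other than the equilibrium settles.

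Section 2 fixes the terminology. Section 3 recalls the flow and proves two inequalities for its weights. Section 4 states the results, and Section 5 compares the argument with earlier ones. The remaining proofs are in Appendix A.

## 2 PRELIMINARIES

**Notation:** $\|\cdot\|$ is the Euclidean norm. The objective $f:\mathbb R^n\to\mathbb R$ is continuously differentiable, with minimizer $\theta^*$ and minimum value $f^*$. A dot denotes the time derivative along a solution.

**Definition 1** (cf. Bhat & Bernstein (2000))**.** *An equilibrium is globally finite-time stable if it is Lyapunov stable and every maximal solution exists for all $t\ge0$ and equals the equilibrium from some finite time $T_s$ on. The least such time is the settling time.*

We use the usual criterion in its scalar form.

**Theorem 1** (Bhat & Bernstein (2000))**.** *Let $c>0$ and $q\in(0,1)$. If $W$ is positive and locally Lipschitz on $[0,T)$, and $\dot W\le-cW^q$ almost everywhere, then $T\le\frac{W(0)^{1-q}}{c(1-q)}$.*

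Indeed, the positive function $W^{1-q}$ decreases at rate at least $c(1-q)$.

## 3 THE HOMOGENEOUS MOMENTUM FLOW

Fix $\alpha\in(-1,0)$, $\beta,\gamma\in(0,1]$, and $\kappa>0$. These are all the parameters with $\alpha<0$ that the HomM paper admits. Put

$$g=\nabla f(\theta),\qquad z_i=[g_i,v_i]^\top,\qquad q=1+\frac\alpha2\in(0,1).$$

Let $D=\operatorname{diag}\{d_1,\dots,d_n\}$, where $d_i=\|z_i\|^\alpha$ for $z_i\neq0$ and $d_i=0$ otherwise. The HomM flow is

$$
\begin{aligned}
\dot\theta&=-(1-\beta)Dg+\beta Dv,\\
\dot v&=-\kappa\gamma Dg-\kappa(1-\gamma)Dv.
\end{aligned}\tag{1}
$$

Since $\|d_iz_i\|=\|z_i\|^{1+\alpha}$, the right-hand side is continuous, and local $C^1$ solutions exist by Peano's theorem. All our statements apply to every solution, so uniqueness is not needed.

The proof rests on two properties of the weights.

**Subadditivity.** The map $r\mapsto r^q$ is subadditive on $[0,\infty)$, so

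$$g^\top Dg+v^\top Dv=\sum_{i=1}^n\|z_i\|^{2q}\ge\big(\|g\|^2+\|v\|^2\big)^q.\tag{2}$$

**Truncation.** For $u\in\{g,v\}$ and every $s>0$,

$$\|Du\|\le ns^{1+\alpha}+\frac{u^\top Du}{s}.\tag{3}$$

If $|u_i|\le s$, then $d_i|u_i|\le|u_i|^{1+\alpha}\le s^{1+\alpha}$, because $\|z_i\|\ge|u_i|$ and $-1<\alpha<0$. If $|u_i|>s$, then $d_i|u_i|\le d_iu_i^2/s$. Summing over $i$ gives (3).

## 4 FINITE-TIME STABILITY OF THE FLOW

The assumptions and theorems are numbered as in the HomM paper.

**Assumption 1.** *For some $L>0$, $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.*

**Assumption 2.** *For some $\mu>0$, $f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\frac\mu2\|y-x\|^2$ for all $x,y$.*

**Theorem 2.** *Under Assumptions 1 and 2, if $(\beta,\gamma)\ne(1,1)$, then the equilibrium $(\theta^*,0)$ of (1) is globally finite-time stable.*

The nonconvex result uses the Polyak–Łojasiewicz (PL) inequality.

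**Assumption 3.** *The minimizer $\theta^*$ is unique, and for some $\mu>0$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.*

To state the settling time, we use the energy of the HomM paper and one constant:

$$V=f(\theta)-f^*+\frac{\beta}{2\gamma\kappa}\|v\|^2,\qquad m=\min\Big\{2\mu,\frac{2\gamma\kappa}{\beta}\Big\}.$$

**Theorem 3.** *Under Assumptions 1 and 3, if $(\beta,\gamma)\ne(1,1)$, then the equilibrium $(\theta^*,0)$ of (1) is globally finite-time stable. Every solution has $T_s\le KV(0)^{|\alpha|/2}$, where $K$ depends only on $n,\mu,L,\alpha,\beta,\gamma,\kappa$. If $\beta,\gamma<1$, then Assumption 1 can be dropped, and*

$$T_s\le\frac{2V(0)^{|\alpha|/2}}{|\alpha|\,a_0\,m^q},\qquad a_0=\min\Big\{1-\beta,\frac{\beta(1-\gamma)}{\gamma}\Big\}.\tag{4}$$

The proof is in Appendix A.1. Theorem 2 is a special case: a strongly convex function has a unique minimizer, and minimizing both sides of Assumption 2 over $y$ gives the PL inequality.

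Apart from the assumptions themselves, we need one standard fact about $f$. Assumption 3 implies quadratic growth (see, e.g., Karimi et al. (2016)):

$$\frac\mu2\|x-\theta^*\|^2\le f(x)-f^*\qquad\text{for all }x.\tag{5}$$

Its short proof is recalled in Appendix A.2.

The HomM paper does not exclude $\beta=\gamma=1$, but this exclusion is necessary.

**Proposition 1.** *Let Assumption 3 hold and let $\beta=\gamma=1$. If a solution of (1) has $\theta(t)=\theta^*$ for all large $t$, then it starts at $(\theta^*,0)$.*

The reason is conservation of energy, which Zhou et al. (2026) noted for their variant. The proof is in Appendix A.3.

## 5 COMPARISON WITH EARLIER PROOFS

Table 1 lists what each argument needs in order to conclude finite-time convergence for a PL objective.

Table 1: Additional hypotheses and tools.

| | HomM paper | Zhou et al. (2026), Theorem 3.3 | This paper |
|---|---|---|---|
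| Weights | per coordinate | common | either (Remark 1) |
| $\beta,\gamma<1$ | Assumption 1 | Assumption 1, $f\in C^2$ | none |
| $\beta=1$, $\gamma<1$ | not obtained | also $\nabla^2f\succ0$ | Assumption 1 |
| $\gamma=1$, $\beta<1$ | not obtained | also $\nabla^2f$ uniformly positive definite | Assumption 1 |
| Invariance principle | used on the boundary | used | not used |
| Schur complements | not used | used | not used |

**Note:** Zhou et al. also consider other orders of gradient dominance, which we do not address.

**From two comparisons to one.** The earlier proofs split the dissipation into a weight and a quadratic form. Bounding the form requires $V$ to be at most a multiple of $\|g\|^2+\|v\|^2$. Bounding the weight requires the reverse inequality, and hence smoothness. Inequality (2) keeps the two factors together, so only the first comparison remains. This carries the first-order argument of Romero & Benosman (2020) over to the pair $(g,v)$.

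**From separate boundary cases to one cross term.** On the boundary, only one of $g$ and $v$ is damped. Adding a cross term to the energy is the classical remedy. The term $g^\top v$ is standard for heavy-ball dynamics (see, e.g., Haraux & Jendoubi (1998), Apidopoulos et al. (2021)) and is the one used by Zhou et al. (2026). The term $(\theta-\theta^*)^\top v$ is equally classical, and Shi (2026) uses it for finite-time inertial flows under a radial growth condition.

We combine the two terms with coefficients $-(1-\gamma)$ and $1-\beta$. With this choice, every term of unknown sign in the derivative is bounded by a damped quantity, and (3) absorbs them all at once. No curvature condition is therefore needed.

## 6 CONCLUSION

Finite-time convergence of HomM follows from its energy identity, one cross term, and the two elementary inequalities (2) and (3). The same argument serves convex and nonconvex objectives, and it covers every admissible parameter value at which the statement is true. The results concern the continuous-time flow only, as do the original theorems.

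## REFERENCES

*HomM: Homogeneous Momentum Optimizer with Finite-Time Convergence.* Manuscript, authors not listed.

V. Apidopoulos, N. Ginatta, and S. Villa. Convergence rates for the heavy-ball continuous dynamics for non-convex optimization, under Polyak–Łojasiewicz condition. arXiv:2107.10123, 2021.

S. P. Bhat and D. S. Bernstein. Finite-time stability of continuous autonomous systems. *SIAM Journal on Control and Optimization*, 38(3):751–766, 2000.

J. Cortés. Finite-time convergent gradient flows with applications to network consensus. *Automatica*, 42(11):1993–2000, 2006.

I. Ekeland. On the variational principle. *Journal of Mathematical Analysis and Applications*, 47:324–353, 1974.

A. Haraux and M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *Journal of Differential Equations*, 144:313–320, 1998.

H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *ECML PKDD*, 2016.

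O. Romero and M. Benosman. Finite-time convergence in continuous-time optimization. In *International Conference on Machine Learning*, pp. 8200–8209, 2020.

X. Shi. Finite-time stabilization of inertial optimization dynamics via nonlinear feedback. arXiv:2612.00819, 2026.

Y. Zhou, M. Li, and M. Nagahara. Finite-time optimization via scaled gradient-momentum flows. arXiv:2604.12751, 2026.

## A APPENDIX

### A.1 PROOF OF THEOREMS 2 AND 3

*Proof.* As noted in Section 4, it suffices to prove Theorem 3.

**The energy.** Along (1), the terms in $g^\top Dv$ cancel, leaving

$$\dot V=-(1-\beta)\,g^\top Dg-\frac{\beta(1-\gamma)}{\gamma}\,v^\top Dv\le0.\tag{6}$$

By (5), $V\ge\frac\mu2\|\theta-\theta^*\|^2+\frac{\beta}{2\gamma\kappa}\|v\|^2$. Hence the equilibrium is Lyapunov stable, and every maximal solution is bounded and exists for all $t\ge0$. Let $T_s\in[0,\infty]$ be the first time at which $V=0$. From then on the solution equals $(\theta^*,0)$, so it remains to bound $T_s$. We work on $[0,T_s)$.

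The PL inequality gives $\|g\|^2+\|v\|^2\ge mV$. By (2),

$$g^\top Dg+v^\top Dv\ge(mV)^q.\tag{7}$$

If $\beta,\gamma<1$, then (6) and (7) give $\dot V\le-a_0(mV)^q$, and Theorem 1 yields (4). This finishes that case, without Assumption 1.

**The cross term.** For any $(\beta,\gamma)\neq(1,1)$, set

$$P=\big((1-\beta)(\theta-\theta^*)-(1-\gamma)g\big)^\top v,\qquad E=(1-\beta)\|Dg\|+(1-\gamma)\|Dv\|.$$

From (1), $(1-\gamma)\|\dot\theta\|\le E$ and $(1-\beta)\|\dot v\|\le\kappa E$. By Assumption 1, $g$ is locally Lipschitz in time, with $\|\dot g\|\le L\|\dot\theta\|$ almost everywhere. So $P$ is locally Lipschitz, and almost everywhere the four terms of $\dot P$ satisfy

$$
\begin{aligned}
(1-\beta)\,\dot\theta^\top v&\ge\beta(1-\beta)\,v^\top Dv-\|v\|E,\\
-(1-\gamma)\,g^\top\dot v&\ge\kappa\gamma(1-\gamma)\,g^\top Dg-\kappa\|g\|E,\\
(1-\beta)(\theta-\theta^*)^\top\dot v&\ge-\kappa\|\theta-\theta^*\|E,\\
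-(1-\gamma)\,\dot g^\top v&\ge-L\|v\|E.
\end{aligned}
$$

Each of $\|v\|$, $\|\theta-\theta^*\|$, and $\|g\|\le L\|\theta-\theta^*\|$ is at most a constant times $\sqrt V$. Adding the four lines and using (6) and (7), we obtain a constant $C=C(\mu,L,\beta,\gamma,\kappa)>0$ such that

$$|P|\le CV,\qquad \dot P-\dot V\ge a(mV)^q-C\sqrt V\,E.\tag{8}$$

Here

$$a=\min\Big\{1-\beta+\kappa\gamma(1-\gamma),\ \ \beta(1-\beta)+\frac{\beta(1-\gamma)}\gamma\Big\},$$

which is positive because $(\beta,\gamma)\ne(1,1)$.

Define $\delta>0$ by $2nC\delta^{1+\alpha}=am^q/2$, and apply (3) to $g$ and $v$ with $s=\delta\sqrt V$. Since (6) gives $(1-\beta)g^\top Dg+(1-\gamma)v^\top Dv\le-\dot V/\beta$, we get

$$C\sqrt V\,E\le\frac a2(mV)^q-\frac{C}{\beta\delta}\dot V.\tag{9}$$

Finally, let $N=1+C+\frac{C}{\beta\delta}$ and $W=NV-P$. Then $V\le W\le2NV$. By (8), (9), and $\dot V\le0$,

$$\dot W\le-\frac a2(mV)^q\le-\frac a2\Big(\frac m{2N}\Big)^qW^q\qquad\text{almost everywhere.}$$

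Theorem 1 gives $T_s\le\dfrac{8N}{|\alpha|\,a\,m^q}\,V(0)^{|\alpha|/2}$. $\square$

**Remark 1.** *The HomM paper also allows a weighted Euclidean norm of $z_i$. This changes each $d_i$ by a factor bounded above and below by positive constants. Thus (2) and (3) hold up to constant factors, and the proof applies with adjusted constants.*

*Both inequalities also hold as written for the common weight $D=(\|g\|^2+\|v\|^2)^{\alpha/2}I_n$ of Zhou et al. (2026). Under Assumptions 1 and 3, the Hessian conditions in their Theorem 3.3 can therefore be removed.*

**Remark 2.** *The bound (4) is attained. For $n=1$, $f(\theta)=\mu\theta^2/2$, $\beta=\gamma<1$, and $\kappa=\mu$, we have $\dot V=-a_0(mV)^q$ exactly.*

### A.2 QUADRATIC GROWTH

The following proof of (5) is the standard variational argument, in the manner of Ekeland (1974).

*Proof.* Let $h=\sqrt{f-f^*}$. Away from $\theta^*$, the function $h$ is differentiable, and the PL inequality gives $\|\nabla h\|\ge\sqrt{\mu/2}$.

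Fix $x$ and $0<c<\sqrt{\mu/2}$. The continuous coercive function $y\mapsto h(y)+c\|y-x\|$ has a minimizer $\bar y$, and $h(y)\ge h(\bar y)-c\|y-\bar y\|$ for all $y$. If $\bar y\ne\theta^*$, this forces $\|\nabla h(\bar y)\|\le c$, a contradiction. Hence $\bar y=\theta^*$, and comparing the minimum with the value at $y=x$ gives $c\|\theta^*-x\|\le h(x)$. Let $c\uparrow\sqrt{\mu/2}$. $\square$

### A.3 PROOF OF PROPOSITION 1

*Proof.* For $\beta=\gamma=1$, identity (6) shows that $V$ is constant. If $\theta=\theta^*$ for all large $t$, then $Dv=\dot\theta=0$ for all large $t$. Since $d_i>0$ whenever $v_i\ne0$, it follows that $v=0$ at those times. Thus $V\equiv0$, and the solution starts at $(\theta^*,0)$. $\square$
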